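# Minimax Regret for Reusable Resource Allocation with Time-varying Reward at Every Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform rents out $N$ types of reusable products at $M$ prices over $T$ steps, grouped into episodes of length $H$. A rental lasts at most $D$ steps and pays a reward that changes with its age. Rewards and usage time distributions are unknown and non-parametric. Wang, Zhao, Liu and Song showed how to earn half of the optimal revenue up to a loss of $\tilde O(HCD\sqrt{NMT})$, where $C$ is the total inventory. We determine the minimax regret against the *full* optimal revenue. For $M,D\ge2$ and $T\ge NMD^5$ it is $\tilde\Theta(\Phi\sqrt{MDT})$, where $\Phi\le\sqrt{N\min\{C,D\}}$ is an explicit function of the capacities. The rate holds for every capacity vector and does not depend on $H$. The same leading term is attained with any approximate planner, in particular in polynomial time against a $1-1/e$ fraction of the optimum. Our algorithm keeps returned units idle for a time computed from sequential ranks, so that their total occupation time has an exactly known distribution.

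**Keywords:** reusable resources, minimax regret, episodic reinforcement learning, sequential ranks

## 1 Introduction

Servers, hospital beds and advertising slots all return to their owner after use, and they often produce income throughout the rental. A new platform knows neither how long customers keep a product nor how this income evolves. It must learn both while deciding what to offer and at which price.

Wang et al. [2024] model this task as episodic reinforcement learning. Their Theorem 5.1 bounds the shortfall from one half of the optimal revenue by
$$\tilde O\big(B_{max}(H)\,D_{max}\sqrt{NMT}\big),\tag{1}$$
where $D_{max}$ is the longest usage time and $B_{max}(H)\ge 2HC$ bounds the value of an entire episode. They give no lower bound.

Two obstacles stand between (1) and the optimal rate. First, an approximately optimal policy need not be stable. One unexpected return may change all its later decisions, so the usual analysis charges a whole episode for each modeling error. Second, learning a usage time distribution in total variation takes $D$ times more samples than learning its distribution function, and the end of an episode censors the observations.

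We avoid both obstacles by removing the modeling error in the dynamics. The rank of a usage time among earlier ones is uniform, whatever their distribution. Passing this rank through a pessimistic quantile function gives a *padded* usage time. It has a known law and, with high probability, is at least the real usage time. The planner sees only padded times.

**Main contributions:**

1. We give an algorithm whose regret against the optimal policy is $\tilde O(\Phi\sqrt{MDT}+NMD^3)$, even for a single long episode. It uses exact dynamic programming.
2. We prove a matching lower bound for every capacity vector. When each product has $c$ units, the minimax regret is $\tilde\Theta(\sqrt{NMD\min\{Nc,D\}\,T})$.
3. We turn any $\alpha$-approximate planner into a learner with $\alpha$-regret $\tilde O(\Phi\sqrt{MDT}+NMDH)$. In polynomial time one can take $\alpha=1-1/e$, and $\alpha\to1$ as capacities grow. For bounded prices, the leading term is smaller than (1) by at least the whole factor $B_{max}(H)$, up to logarithms.

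Section 2 reviews related work and Section 3 states the model. Section 4 develops the algorithm, Section 5 analyzes its regret, and Section 6 concludes. Proofs are in the appendices.

## 2 Literature Review

### 2.1 Reusable Resource Allocation

With known distributions, Rusmevichientong et al. [2020] obtain the ratio $1/2$ on which Wang et al. [2024] build. Feng et al. [2022] obtain $1-O(\sqrt{\log c/c})$ for minimum capacity $c$, and Aminian et al. [2026] remove the logarithm for Poisson arrivals. For recharging bandits, Papadigenopoulos et al. [2022] reach $1-1/e$ by scheduling arms independently and playing the best candidate. Our planners adapt the methods of Feng et al. and Papadigenopoulos et al., and we claim no new rounding technique.

In the learning setting, Jia et al. [2022] study pricing in parametric queuing models. Blocking bandits have unit capacities and no pricing decision. There, Basu et al. [2019] compete with a $1-1/e$ fraction of the optimum for deterministic delays, and Atsidakou et al. [2021] with a $1/2$ fraction for stochastic delays. None of these results gives the regret against the optimal policy in the present model.

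### 2.2 Reinforcement Learning with Large State Spaces

Tabular bounds (Azar et al. [2017]) grow with the number of states, which is exponential here. Bounds for factored MDPs (Tian et al. [2020], Chen et al. [2021]) avoid this but retain a factor $\sqrt H$. The closest general reduction from learning to approximate planning is that of Agarwal et al. [2024], which also uses stochastically dominating estimates. Its regret scales with the range of the objective and the square root of the support size. These correspond to the two obstacles above.

The independence of randomized sequential ranks is known from conformal prediction (Vovk et al. [2003]). We also borrow the doubling rule of Jaksch et al. [2010] and the change of measure argument of Auer et al. [2002].

## 3 Model Formulation

### 3.1 Problem Description

We use the model of Wang et al. [2024]. There are $K$ episodes of $H$ steps, and $T=KH$. Episode $k$ starts with $C_i^k$ free units of product $i\in[N]$. Capacities are fixed in advance and revealed when the episode starts. In each step the platform either does nothing or makes an offer $a=(i,j)$, consisting of a free unit of product $i$ at price $p_j$, $j\in[M]$.

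The offer draws an independent usage time $Y\in\{0,\dots,D_{max}\}$, whose law depends on $a$. The value $Y=0$ means rejection. A unit offered at step $h$ is free again at step $h+\max\{Y,1\}$. In its $l$-th step of use, $l\le Y$, it pays an observed independent reward whose law depends on $(a,l)$. We include the price in the first reward and rescale by $1+p_{max}$, so that all rewards lie in $[0,1]$. Rentals are cut off when the episode ends.

Let $D=\min\{D_{max},H\}$ and $\tau_h=\min\{D,H-h+1\}$. At most $D$ units are ever needed at once, so we cap capacities at $D$. Let $C_i\in[D]$ be a known upper bound on all $C_i^k$; the choice $C_i=D$ is always available. Let $w\le D$ be the largest number with $\sum_i\min\{C_i,w\}\le D$, and define
$$m_i=\min\{C_i,w\},\qquad \Phi=\sum_{i=1}^N\sqrt{m_i},\qquad L=6\ln(2NMT).$$
Then $\sqrt N\le\Phi\le\sqrt{N\min\{\sum_iC_i,D\}}$.

### 3.2 Planning Formulation

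A *planning instance* $(G,R)$ assigns to each pair $(a,h)$ a distribution function $G_{a,h}$ on $\{0,\dots,\tau_h\}$ and a number $R_{a,h}\ge0$. Offering $a$ at step $h$ earns $R_{a,h}$ at once and draws an independent $Z\sim G_{a,h}$. The unit is freed, and $Z$ is revealed, at step $h+\max\{Z,1\}$.

Let $V(G,R;\mathcal W)$ be the optimal expected reward when all units start free and offers are allowed only in the interval of steps $\mathcal W$. An *$\alpha$-planner* returns, for every planning instance, a policy that earns at least $\alpha V(G,R;[1,H])$ in expectation.

The *true instance* $(F,R)$ takes $F_{a,h}$ to be the law of $\min\{Y,\tau_h\}$ and $R_{a,h}$ to be the expected revenue of the offer. Thus
$$R_{a,h}\le E[\min\{Y,\tau_h\}],\tag{2}$$
and the optimal revenue of episode $k$ is $V_k^*=V(F,R;[1,H])$ under that episode's capacities.

## 4 Methodology

### 4.1 Full Information Setting

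Dynamic programming gives a $1$-planner, in exponential time. The next proposition gives an efficient alternative.

**Proposition 4.1.** *If all positive capacities are at least $c$, there is an $\alpha$-planner with*
$$\alpha=\max\{1-1/e,\ 1-\sqrt{\ln c/c}-1/\sqrt c\}$$
*that uses one linear program of polynomial size and polynomially many further operations.*

We also need to know how much extra reward compensates for longer usage times. The answer has no polynomial dependence on $H$.

**Proposition 4.2.** *(Compensation) Let $(F,R)$ be the true instance, $0<\eta_i\le1/(4L)$ and $\beta_{a,h}\ge0$. Suppose that for all $a=(i,j)$, all $h$ and all $y<\tau_h$,*
$$F_{a,h}(y)\le G_{a,h}(y)+\eta_iG_{a,h}(y)(1-G_{a,h}(y))+\beta_{a,h},$$
$$\tilde R_{a,h}\ge(1+4L\eta_i)R_{a,h}+4L\tau_h\beta_{a,h}.$$
*Then $V(G,\tilde R;\mathcal W)\ge V(F,R;\mathcal W)-1/T$ for every $\mathcal W$.*

### 4.2 Online Case with Reinforcement Learning

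#### 4.2.1 Preliminaries

To handle censoring, we cut each rental into pieces that are fully observed. Split $\{0,\dots,\tau_h-1\}$ into consecutive intervals $I_1,\dots,I_J$ whose lengths are the powers of two in the binary expansion of $\tau_h$, in decreasing order. These intervals are dyadic, $J\le L$, and $|I_1|>\tau_h/2$.

A *node* is a pair $v=(a,I)$, and the *path* of an offer $(a,h)$ is $(a,I_1),\dots,(a,I_J)$. Each $a$ has fewer than $2D$ nodes, of at most $L$ different lengths.

Let $I=[s,s')$. A rental with $Y\ge s$ produces a *record* at $v$. It consists of $X=\min\{Y,s'\}$ and the reward earned in usage steps $s+1,\dots,s'$, divided by $|I|$. Conditionally on $Y\ge s$, let $F_v$ be the distribution function of $X$, let $q_v=F_v(s'-1)$ be the hazard rate of the interval, and let $r_v$ be the mean of the reward entry. If $P(Y\ge s)=0$, fix any law for the record. Indexing the nodes of a path by $\ell$,
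$$R_{a,h}=\sum_{\ell=1}^JP(Y\ge s_\ell)\,|I_\ell|\,r_\ell.\tag{3}$$

#### 4.2.2 Estimation

Each node stores records in batches $b=0,1,\dots$, of which one is *open*. The $x$-th record of a batch has *rank*
$$U_x=\frac{\#\{z\le x:X_z<X_x\}+\xi_x\,\#\{z\le x:X_z=X_x\}}{x},\tag{4}$$
where the $\xi_x$ are independent and uniform on $(0,1)$. Open batches are used only through their ranks. Estimates come only from closed batches.

The algorithm runs in phases. When a phase starts, every open batch $b$ with at least $2^b$ records is closed and replaced by an empty one. Let $n_v$ be the size of the open batch after this operation, and put
$$\gamma_v=\min\{\pi/2,\ 3\sqrt{L/n_v}\},\qquad\theta(x)=\arcsin\sqrt x.$$

For each parameter $F_v(y)$, $y\in I$, and for $r_v$, let $\hat x$ be its empirical value in the last closed batch. Its *band* is
$$\{x\in[0,1]:|\theta(x)-\theta(\hat x)|\le\gamma_v\},$$
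which we read as $[0,1]$ when $n_v=0$. Superscripts $-$ and $+$ denote the endpoints of a band. The function $F_v^-$ is nondecreasing. A phase is *valid* if every parameter lies in its band.

#### 4.2.3 Main Algorithm

**Padding rule.** An offer $(a,h)$ joins the open batch of the first node on its path. When its rank $U$ at the current node $v=(a,I)$ is known, there are three cases.

- If $U\le q_v^-$, set $Z=\min\{y\in I:F_v^-(y)\ge U\}$.
- If $q_v^-<U\le q_v^+$, call the rental *ambiguous* and set $Z=\tau_h$.
- If $U>q_v^+$, join the open batch of the next node. If there is no next node, set $Z=\tau_h$.

Let $G_{a,h}$ be the law of $Z$ when the ranks are independent uniforms, and let $\mu_{a,h}$ be its mean. Under this law the $\ell$-th node is joined with probability $Q_\ell=\prod_{\ell'<\ell}(1-q_{\ell'}^+)$. For $a=(i,j)$ and $v=(a,[s,s'))$, define
$$\eta_i=\min\Big\{\frac1{4L},\,L^2\sqrt{\frac{MD}{m_iT}}\Big\},\qquad c_v=\min\Big\{D,\ 8\gamma_v^2\Big(D+\frac{|I|+s\,q_v^-}{\eta_i}\Big)\Big\}.$$
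The bonus and the optimistic reward are
$$b_{a,h}=23L^2\eta_i\mu_{a,h}+10L\sum_\ell Q_\ell c_\ell,\qquad \tilde R_{a,h}=\sum_\ell Q_\ell|I_\ell|r_\ell^-+b_{a,h}.\tag{5}$$

**Algorithm 1: Optimistic Planning with Rank Padding.** In each phase:

1. Update the batches and compute $(G,\tilde R)$.
2. Run the planner's policy for $(G,\tilde R)$. For each offer, compute $Z$ by the padding rule and report the unit as returned at step $h+\max\{Z,1\}$.
3. End the phase in one of two ways.
   - *Episodic version.* The phase is a whole episode, and any $\alpha$-planner may be used.
   - *Restarting version.* The policy is optimal for the remaining steps of the episode. Stop offering after the first step $\sigma$ at whose end some open batch has more than $2n_v$ members, with $\sigma=H$ if there is none. Wait $D$ steps, or until the episode ends.

If the rule ever requires something impossible, such as reporting a unit that is still in use, the platform stops making offers.

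The ranks can be computed in time. Earlier members of a batch started earlier, and their episodes cover all of $I$. So once a rental's $X$ is known, it is known for each earlier member whether its $X$ is smaller, equal or larger.

## 5 Regret Analysis

Define the $\alpha$-regret by
$$Reg_\alpha(T)=\alpha\sum_{k=1}^KV_k^*-E[\text{total revenue}].$$
Wang et al. [2024] bound $Reg_{1/2}$.

**Theorem 5.1.** *With any $\alpha$-planner, the episodic version of Algorithm 1 satisfies*
$$Reg_\alpha(T)=O\big(L^4\Phi\sqrt{MDT}+L^7NMDH\big).$$
*The restarting version satisfies*
$$Reg_1(T)=O\big(L^4\Phi\sqrt{MDT}+L^7NMD^3\big).$$
*The implied constants are absolute.*

**Theorem 5.2.** *Let $M\ge2$, $2\le D\le H$, $T\ge M\max\{N,D\}$, and $C_i^k=C_i$ for all $k$. For every algorithm there is an instance on which*
$$Reg_1(T)=\Omega\big(\Phi\sqrt{MDT}/\log(2D)\big).$$
*The logarithm can be dropped when the capacities are equal.*

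Since $\Phi\ge\sqrt N$, the two theorems match up to logarithms whenever $T\ge NMD^5$.

**Proof sketch of Theorem 5.1:** The full proof is in Appendix B.3. For each node and batch index, draw in advance an independent *stack* of i.i.d. records and tie-breakers. A rental that joins a batch takes the next entry of its stack. Parts of a rental that enter no batch are drawn independently. Joining is decided before the entry is seen, so this reproduces the true system.

**Definition 5.1.** *(Clean event) The event $\mathcal E_{clean}$ holds if, for every stack with index $b\le\log_2T$ and every $x\le T$, each empirical parameter of the first $x$ records is within $\sqrt{L/x}$ of its true value in the $\theta$ scale.*

The *ideal process* runs Algorithm 1 on the stacks alone. At each offer it immediately reads the ranks needed to compute $Z$, and it ignores physical feasibility. It reads the records of a batch only on closing it. In the stopping rule, it counts a rental as joining $(a,[s,s'))$ at the step when $Y\ge s$ would become known.

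**Proposition 5.1.** *(Exact simulation)*

*(i) $P(\neg\mathcal E_{clean})\le T^{-2}$.*

*(ii) On $\mathcal E_{clean}$, all phases are valid, and the real and ideal processes make the same offers.*

*(iii) In the ideal process, each rank is uniform conditionally on everything read before it.*

By (iii), the policy runs on exactly the instance for which it was computed. That instance is also optimistic.

**Proposition 5.2.** *(Optimism) In a valid phase, $\tilde R_{a,h}\le R_{a,h}+b_{a,h}$, and $V(G,\tilde R;\mathcal W)\ge V(F,R;\mathcal W)-1/T$ for every $\mathcal W$.*

The regret is therefore at most the expected sum of the bonuses, plus the cost of restarts and a constant. The choice of $\eta_i$ balances the two parts of the bonus.

## 6 Conclusions

For large $T$, the cost of learning in this model is $\tilde\Theta(\Phi\sqrt{MDT})$. It is unaffected by the episode length, and inventory beyond the level $w$ does not increase it.

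**Discussions:** The lower bound concerns $\alpha=1$, and its instances use very small prices, so that revenue comes from usage. The algorithm that attains it is not efficient. Our logarithmic factors are larger than the one in (1) and have not been optimized.

**Future Directions:** It remains open whether an efficient algorithm can keep the leading term while removing $H$ from the additive term, and how far the condition $T\ge NMD^5$ can be relaxed.

## References

A. Agarwal, R. Ghuge, V. Nagarajan, and Z. Zhuo. Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427; conference version in *FOCS*, 2024.

M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

A. Atsidakou, O. Papadigenopoulos, S. Basu, C. Caramanis, and S. Shakkottai. Combinatorial blocking bandits with stochastic delays. *ICML*, 2021.

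P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

M. G. Azar, I. Osband, and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

S. Basu, R. Sen, S. Sanghavi, and S. Shakkottai. Blocking bandits. *NeurIPS*, 2019.

X. Chen, J. Hu, L. Li, and L. Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. *ICLR*, 2021.

Y. Feng, R. Niazadeh, and A. Saberi. Near-optimal Bayesian online assortment of reusable resources. *EC*, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 11, 2010.

H. Jia, C. Shi, and S. Shen. Online learning and pricing for service systems with reusable resources. *Operations Research*, 2022.

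O. Papadigenopoulos, C. Caramanis, and S. Shakkottai. Non-stationary bandits under recharging payoffs: Improved planning with sublinear regret. *NeurIPS*, 2022.

P. Rusmevichientong, M. Sumida, and H. Topaloglu. Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 66(7), 2020.

Y. Tian, J. Qian, and S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. *NeurIPS*, 2020.

V. Vovk, I. Nouretdinov, and A. Gammerman. Testing exchangeability on-line. *ICML*, 2003.

Z. Wang, J. Zhao, Y. Liu, and J. Song. Reinforcement learning algorithm for reusable resource allocation with time-varying reward. Working paper, 2024.

## Appendix A Proofs for Section 4

### A.1 Proof of Proposition 4.1

Discard products without units. Maximize $\sum_{a,h}R_{a,h}y_{a,h}$ over $y\ge0$, subject to
$$\sum_ay_{a,h}\le1,\qquad \sum_jy_{(i,j),h}\le z_{i,h}:=C_i^k-\sum_{t<h}\sum_jy_{(i,j),t}\big(1-G_{(i,j),t}(h-t)\big).$$
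The offer probabilities of any policy are feasible, because $z_{i,h}$ is then the expected number of free units. So an optimal solution $y$ has value at least $V(G,R;[1,H])$.

*Ratio $1-1/e$.* A nominally free unit of product $i$ bids price $j$ at step $h$ with probability $y_{(i,j),h}/z_{i,h}$. The bid with the largest reward is offered. Every bidder becomes nominally busy: the winner for its actual duration, and each loser for a simulated duration with the law of its own bid.

The nominal processes of different units are therefore independent, and a nominally free unit is actually free. By induction on $h$, a unit is nominally free with probability $z_{i,h}/C_i^k$ and bids $j$ with probability $y_{(i,j),h}/C_i^k$.

Put $f(x)=\sum_{a:R_{a,h}>x}y_{a,h}\le1$. The best bid exceeds $x$ with probability at least $1-e^{-f(x)}\ge(1-1/e)f(x)$. Integrate over $x\ge0$ and sum over $h$.

*Large capacities.* Let $\epsilon=\sqrt{\ln c/c}$. At each step independently draw $a$ with probability $(1-\epsilon)y_{a,h}$, and offer it if possible. Attach an independent duration to every draw. The number of earlier draws of product $i$ that cover step $h$ is a sum of independent indicators with mean at most $(1-\epsilon)C_i^k$. By Chernoff's bound, it reaches $C_i^k$ with probability at most $e^{-\epsilon^2c/2}=c^{-1/2}$. The ratio is thus at least $(1-\epsilon)(1-c^{-1/2})$. □

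### A.2 Proof of Proposition 4.2

We omit subscripts where possible. Define
$$G'=G+\eta G(1-G),\qquad R'=R+2\tau\min\{1,L\beta\}\le3D.$$
We pass from $(F,R)$ to $(G',R')$, and then to $(G,\tilde R)$.

In each step, label the units and simulate an optimal policy of the old instance inside the new one. A simulated offer is *executed* if its unit is actually free. Otherwise it is *skipped*, and the simulator draws its duration itself.

**Step 1.** For an executed offer with duration $Z'\sim G'$, draw an independent clock $\Xi\le\tau$ with
$$P(\Xi\le y)=\min\{1,\beta/(1-G'(y))\},\qquad y<\tau,$$
read as $1$ if $G'(y)=1$. Then
$$P(\min\{Z',\Xi\}>y)=(1-G'(y)-\beta)^+\le1-F(y).$$
So when the minimum is observed, we can draw $Y\ge\min\{Z',\Xi\}$ with law $F$ and use it as the simulated duration. The simulated policy then earns $V(F,R;\mathcal W)$ in expectation.

Say that the offer *fails* if $\Xi<Z'$. This has probability
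$$\sum_{z\ge1}P(Z'=z)\min\Big\{1,\frac{\beta}{P(Z'\ge z)}\Big\}\le\int_0^1\min\{1,\beta/x\}\,dx\le\min\{1,L\beta\}+e^{-L}.$$

An offer at step $t$ is skipped only if the last executed offer of its unit, made at some step $h$, failed and $t<h+\tau_h$. The skipped rentals caused by this failure occupy disjoint steps in $(h,\min\{H,h+2D\}]$. Their durations therefore total at most $2\tau_h$.

Skipping is decided before the duration is drawn. By (2), the expected skipped reward is thus at most the expected sum of $2\tau_h$ over failures. The increase from $R$ to $R'$ pays for this, up to the term $e^{-L}$:
$$V(G',R';\mathcal W)\ge V(F,R;\mathcal W)-2HDe^{-L}.$$

**Step 2.** For each simulated offer, let $Z\sim G$ be its actual duration, or a fresh draw if it is skipped. With probability $\eta$ let $\Xi$ be an independent copy of $Z$, and otherwise let $\Xi=\infty$. The simulated duration $Z'=\min\{Z,\Xi\}$ has law $G'$ and is observed in time. For $y\le x$,
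$$P(Z>x\mid Z'=y)\le\frac{\eta P(Z=y)(1-G(x))}{(1-\eta)P(Z=y)}\le2\eta(1-G'(x)).\tag{6}$$
The second inequality uses $1-G'\ge(1-\eta)(1-G)$ and $\eta\le1/4$.

For a unit $u$ and a step $t$, let
$$S_{u,t}=\sum_n\big(1-G_n'(t-h_n)\big),$$
where $n$ ranges over the simulated offers of $u$ at steps $h_n<t$. The simulated trajectory depends on each pair $(Z,\Xi)$ only through $Z'$. An offer of $u$ at $t$ requires $Z_n'\le t-h_n$ for all $n$, and it is skipped only if some $Z_n>t-h_n$. By (6), given the simulated trajectory, it is skipped with probability at most $2\eta S_{u,t}$.

Now consider
$$\prod_n1_{\{Z_n'\le t-h_n\}}\exp\big(1-G_n'(t-h_n)\big).$$
Since $xe^{1-x}\le1$, each factor has conditional mean at most one. Markov's inequality gives $P(u\text{ is offered at }t,\ S_{u,t}>L)\le e^{-L}$.

Finally, $(1-2L\eta)^{-1}\le1+4L\eta\le2$, so $(1-2L\eta)\tilde R\ge R'$. There are at most $ND$ units, and hence
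$$V(G,\tilde R;\mathcal W)\ge V(G',R';\mathcal W)-3NHD^2e^{-L}.$$
The two errors total at most $5NT^3e^{-L}\le1/T$. □

## Appendix B Proofs for Section 5

### B.1 Proof of Proposition 5.1

(i) There are at most $4NMD^2$ parameters, $T$ batch indices and $T$ sample sizes. Lemma C.2(a) bounds the failure probability by $8NMT^4e^{-L}\le T^{-2}$.

(ii) A band with $\gamma_v=\pi/2$ is all of $[0,1]$. Otherwise the open batch has index $b\ge1$ and $n_v<2^b$, so the last closed batch has more than $n_v/2$ records. Let $\hat F_x$ be the empirical distribution function of the first $x$ records of the open batch. Since $\sqrt2+1\le3$, on the clean event the bands contain the true parameters, and also $\hat F_x(y)$ for all $n_v<x\le T$.

By (4), $X_x\le y$ if and only if $U_x\le\hat F_x(y)$. Therefore $U_x\le F_v^-(y)$ implies $X_x\le y$, and $U_x>q_v^+$ implies $X_x=s'$. So every unit is back when it is reported, and a rental joins a node only if it really reaches it. Rentals join each batch in the order in which they started. By induction over steps, the two processes agree.

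(iii) Fix a stack, an index $x$ and a number $n$. Consider the event that the $n$-th rank read is $U_x$ of this stack. On this event the batch is still open, so none of its records has been read. The event, and all that has been read on it, are determined by the other stacks, the policy's randomness and $U_1,\dots,U_{x-1}$. By Lemma C.1, $U_x$ is uniform and independent of these. Summing over stacks and indices proves the claim. □

### B.2 Proof of Proposition 5.2

Fix $(a,h)$, omit these subscripts, and write $Y$ for $\min\{Y,\tau\}$. Put
$$\Gamma=\sum_\ell Q_\ell c_\ell,\qquad R^-=\sum_\ell Q_\ell|I_\ell|r_\ell^-,\qquad Q_*=1-q_1^+.$$
A rental that passes the first node has $Z>\tau/2$. Hence $\tau Q_*\le2\mu$. Also $Q_\ell\le Q_*$ for $\ell\ge2$.

Couple $Y$ and $Z$ through independent uniforms $U_1,\dots,U_J$. Obtain $Z$ from the padding rule. Let $Y=F_\ell^{-1}(U_\ell)$ for the first $\ell$ with $U_\ell\le q_\ell$, and let $Y=\tau$ if there is none. Validity gives $Y\le Z$, so $R\le\mu$ by (2).

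The two constructions pass the same nodes unless the rental is ambiguous, which has probability $\kappa=\sum_\ell Q_\ell(q_\ell^+-q_\ell^-)$. Consequently, for $y\in I_\ell$,
$$0\le P(Y\ge s_\ell)-Q_\ell\le\kappa,\qquad F(y)-G(y)\le\kappa+Q_\ell\big(F_\ell(y)-F_\ell^-(y)\big).\tag{7}$$

We apply Lemma C.2(b) four times, using $\tau\le D$, $\tau\le2|I_1|$, and $\tau\le2s_\ell$ for $\ell\ge2$.

- For $y\in I_1$ we have $G(y)=F_1^-(y)$. Taking $x=G(y)$ and $(A,B)=(x(1-x),1)$ gives $F(y)-G(y)\le\eta G(y)(1-G(y))+c_1/\tau$.
- Taking $x=q_1^+$ and $(A,B)=(Q_*,1)$ gives $q_1^+-q_1^-\le\eta Q_*+c_1/\tau$.
- For $\ell\ge2$, taking $x=F_\ell^-(y)$ and $(A,B)=(1,q_\ell^-)$ gives $F_\ell^+(y)-F_\ell^-(y)\le\eta+c_\ell/\tau$.
- Taking $x=r_\ell^-$ and $(A,B)=(r_\ell^-,1)$ gives $|I_\ell|(r_\ell-r_\ell^-)\le\eta|I_\ell|r_\ell^-+c_\ell$.

The second and third bounds yield $\tau\kappa\le2L\eta\mu+\Gamma$. By the first and third bounds and (7), the first hypothesis of Proposition 4.2 holds with $\tau\beta=4L\eta\mu+2\Gamma$. By (3), (7) and the fourth bound,
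$$0\le R-R^-\le\tau\kappa+\eta\mu+\Gamma\le3L\eta\mu+2\Gamma.$$
Thus $\tilde R=R^-+b\le R+b$. Moreover,
$$(1+4L\eta)R+4L\tau\beta\le R^-+(7L+16L^2)\eta\mu+(2+8L)\Gamma\le\tilde R.$$
Proposition 4.2 completes the proof. □

### B.3 Proof of Theorem 5.1

The expected revenue is the expected sum of $R_{a,h}$ over offers, and this sum is at most $DT$. By Proposition 5.1, passing to the ideal process changes its expectation by at most $1$. We work in the ideal process from now on. Whether a phase is valid is determined by what has been read when it starts.

**Reduction to bonuses.** For a phase that starts at step $h_0$, let $\mathcal W=[h_0,\sigma-D]$ if it stops at $\sigma<H$, and let $\mathcal W=[h_0,H]$ otherwise. Conditionally on the start of the phase,
$$E\sum_{\text{offers}}\tilde R_{a,h}\ge\alpha\,E\,V(G,\tilde R;\mathcal W).\tag{8}$$
In the episodic version, this is the planner's guarantee together with Proposition 5.1(iii).

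In the restarting version, $\alpha=1$. Abbreviate $\tilde V[\cdot]=V(G,\tilde R;\cdot)$. Had the policy continued, it would have earned at most $\tilde V[\sigma+1,H]$ in conditional expectation, since a policy with all units free can imitate it. The left side of (8) is therefore at least $\tilde V[h_0,H]-E\tilde V[\sigma+1,H]$. Running two policies in succession shows that, for each value of $\sigma$,
$$\tilde V[h_0,H]\ge\tilde V[h_0,\sigma-D]+\tilde V[\sigma+1,H].$$
This proves (8).

Each node has at most $L$ nonempty batches, and each batch triggers at most $L$ stops. There are thus at most $2NMDL^2$ early stops. Each leaves at most $2D$ steps outside the intervals $\mathcal W$.

By the same imitation argument, an optimal policy of the true instance earns at most $V(F,R;\mathcal W)$ from offers in any fixed interval $\mathcal W$. It earns at most $D$ from any other step. Hence, for every realization of the phases,
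$$\sum_kV_k^*\le\sum_{\text{phases}}V(F,R;\mathcal W)+\Delta_0,$$
where $\Delta_0=0$ in the episodic version and $\Delta_0=4NMD^3L^2$ in the restarting version.

Invalid phases contribute at most $DT\cdot T^{-2}\le1$ to this sum in expectation, and there are at most $T$ phases. With (8) and Proposition 5.2,
$$Reg_\alpha(T)\le3+\Delta_0+E\sum_{\text{offers in valid phases}}b_{a,h}.\tag{9}$$

**First part of the bonus.** Let $B_i$ be the sum of $Z$ over all offers of product $i$. Then $B_i\le C_iT$ and $\sum_iB_i\le DT$. If some $C_i>w$, then $\sum_im_i=D$, so $D/\sqrt w\le\Phi$. Treating the products with $C_i\le w$ and $C_i>w$ separately gives $\sum_iB_i/\sqrt{m_i}\le2\Phi T$.

Since $\mu_{a,h}$ is the conditional mean of $Z$, the first part contributes at most
$$23L^2E\sum_i\eta_iB_i\le46L^4\Phi\sqrt{MDT}.\tag{10}$$

**Second part of the bonus.** Since $Q_\ell$ is the conditional probability of joining a node, this part is $10L$ times the expected sum of $c_v$ over all records collected in valid phases.

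Call a node *rare* if $P(Y\ge s)<1/T$. By (7), rare nodes contribute at most $LD$ to the expected sum.

For the other nodes, put $\lambda_v=|I|+Dq_v$. This is at least $|I|+sq_v^-$ in valid phases. Consider the non-rare nodes of one offer $a$ and one length. Their intervals are disjoint, and $q_v\le\ln(P(Y\ge s)/P(Y\ge s'))$. Telescoping over all but the last of them gives $\sum q_v\le1+\ln T\le L$. So the $\lambda_v$ of each $a$ sum to at most $2L^2D$.

In one phase a batch grows from $n_v$ to at most $2n_v+u_v$ records, where $u_v$ is as follows.

- In the episodic version, $u_v$ is the number of steps whose path contains $v$. For each $a$, these numbers sum to at most $\bar u=LH$.
- In the restarting version, $u_v=D$, because only offers from the steps $(\sigma-D,\sigma]$ can join at or after step $\sigma$. For each $a$, these numbers sum to at most $\bar u=2D^2$.

Fix a batch. Phases with $n_v<u_v$ add at most $3u_v$ records in total, each costing at most $D$. In any other phase, the $x$-th record has $x\le3n_v$, so $\gamma_v^2\le27L/x$. As $\sum_{x\le T}1/x\le L$, the batch costs at most
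$$3u_vD+216L^2(D+\lambda_v/\eta_i).$$
Summing over batches and nodes and multiplying by $10L$, the second part is
$$O\Big(L^2NMD\bar u+L^4NMD^2+L^6MD\sum_i\eta_i^{-1}\Big).\tag{11}$$
Finally, $\sum_i\eta_i^{-1}\le4LN+L^{-2}\Phi\sqrt{T/(MD)}$. Substituting (10) and (11) into (9) proves both bounds. □

### B.4 Proof of Theorem 5.2

Group the products into classes $C_i\in[c,2c)$, where $c$ is a power of two. By Cauchy–Schwarz, a class of $n$ products contributes at most $\sqrt{n\min\{2nc,D\}}$ to $\Phi$. There are at most $\log_2(2D)$ classes, and only one if the capacities are equal. It therefore suffices to fix a class and prove the bound
$$\Omega\big(\sqrt{n\min\{nc,D\}MDT}\big).$$

**Instances.** Products outside the class are always rejected. We set all prices to zero. Distinct positive prices below $\delta/T$ change the regret by at most $\delta$, which can be arbitrarily small.

Let $d=\lfloor D/2\rfloor$ and $0<\Delta\le1/4$. Within the class, $Y\in\{d,2d\}$, and usage step $l$ pays $1_{\{l>d\}}$. Each offer $a$ is either *bad*, with $P(Y=2d)=1/4$, or *good*, with $P(Y=2d)=1/4+\Delta$. An offer at step $h$ has expected revenue $P(Y=2d)\,g_h$, where
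$$g_h=\min\{d,(H-h+1-d)^+\}.$$
The weights $g_h$ are nonincreasing, and $\bar W:=K\sum_hg_h\ge dT/4$.

Let $N_a$ count the offers of $a$, and let $W_a$ be their total weight. Define $W_i$, $W_{good}$, $W_{bad}$ and the overall weight $W$ similarly. A product in the class is offered at most $2cK\lceil H/d\rceil\le3cT/d$ times, so $W_i\le3cT$.

We have $\mathrm{kl}(1/4,1/4+\Delta)\le8\Delta^2$. By the chain rule and Pinsker's inequality, changing $a$ from bad to good changes the law of the history, in total variation, by at most
$$2\Delta\sqrt{E[N_a\mid a\text{ bad}]}.\tag{12}$$
By Jensen's inequality, this also holds after averaging over the other offers. Below, $\epsilon>0$ is a sufficiently small absolute constant.

**Case 1: $nc\ge96d$.** Let $\Delta=\epsilon\sqrt{nM/T}$. Make each offer in the class good independently with probability $\rho=24d/(ncM)\le1/(4M)$.

The number of products with a good offer is binomial, with mean at least $n\rho M/2=12d/c\ge4$. By Chebyshev's inequality, it is at least $2d/c$ with probability at least $1/2$. In that event these products hold at least $2d$ units, so a good offer can be made at every step.

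The learner earns at most $\bar W/4+\Delta E[W_{good}]$ on each instance, and regret is never negative. The average regret is therefore at least $\Delta(\bar W/2-E[W_{good}])$.

We have $\sum_aE[W_a\mid a\text{ bad}]\le\bar W/(1-\rho)$ and $\sum_aE[N_a\mid a\text{ bad}]\le2T$. By (12) and Cauchy–Schwarz,
$$E[W_{good}]=\rho\sum_aE[W_a\mid a\text{ good}]\le\frac{\bar W}7+6\rho cT\Delta\sqrt{2nMT}=\frac{\bar W}7+144\sqrt2\,\epsilon dT.$$
The average regret is thus $\Omega(\Delta dT)=\Omega(D\sqrt{nMT})$.

**Case 2: $nc<96d$.** Let $\Delta=\epsilon\sqrt{dM/(cT)}$. Give each product in the class one good price, chosen uniformly and independently.

We first show that a bad offer at step $h$ has optimal action value at least $\Delta g_h/2$ below that of the good offer of the same unit. Take an optimal continuation after the bad offer. Let $A_d$ and $A_{2d}$ be the expected revenue of its later offers, given $Y=d$ and $Y=2d$ respectively.

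The outcome is unknown until step $h+d$. On learning that $Y=2d$, the continuation could behave as if $Y=d$. It would have to simulate at most one offer of this unit, losing at most $g_h/2$. Optimality therefore gives $A_{2d}\ge A_d-g_h/2$. Making the good offer with the same continuation gains
$$\Delta(g_h+A_{2d}-A_d)\ge\Delta g_h/2.$$
Regret is the expected sum of the action value gaps, so
$$Reg_1\ge\tfrac\Delta2E[W_{bad}].\tag{13}$$

Next let $u=\min\{nc,\lceil d/2\rceil\}\ge nc/192$. One feasible policy offers $u$ units in the first $u$ steps of each complete block of $2d$ steps. Each of these offers has weight at least $d/2$, and each episode has at least $H/(4d)$ blocks. Hence $\sum_kV_k^*\ge uT/32$, and
$$Reg_1\ge uT/32-E[W]/2.\tag{14}$$

Now fix a product $i$ and the good prices of all other products. If $i$ had no good price, the expectation of $W_i/2-W_{(i,j)}$, averaged over $j$, would be nonnegative because $M\ge2$. This variable ranges over an interval of length $3cT$. By (12) and Cauchy–Schwarz, making $(i,j)$ good changes the law by at most $2\Delta\sqrt{3cT/(dM)}\le4\epsilon$ on average over $j$. Summing over $i$ gives, under the prior,
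$$E[W_{bad}]\ge E[W]/2-12\epsilon ncT.\tag{15}$$

If $E[W]\le uT/32$, apply (14). Otherwise apply (13) and (15). In both cases the average regret is $\Omega(\Delta ncT)=\Omega(n\sqrt{cMDT})$. □

## Appendix C Auxiliary Lemmas

**Lemma C.1.** *(Vovk et al. [2003]) If $X_1,X_2,\dots$ are i.i.d., the ranks (4) are i.i.d. uniform on $(0,1)$.*

*Proof.* Condition on the multiset $\{X_1,\dots,X_x\}$ and on $(X_z,\xi_z)_{z>x}$. This fixes all later ranks. By exchangeability, $X_x$ is a uniform draw from the multiset, so $U_x$ is uniform. Each rank is therefore independent of all later ones. □

**Lemma C.2.** *(a) If $\hat x$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $x$, then*
$$P\big(|\theta(\hat x)-\theta(x)|>\sqrt{L/n}\big)\le2e^{-L}.$$
*(b) Suppose that $|\theta(x)-\theta(x')|\le2\gamma$, and that $A,B\ge0$ satisfy $AB\ge x(1-x)$. Then for every $\eta>0$,*
$$|x-x'|\le\eta A+\min\{1,\,4\gamma^2(1+B/\eta)\}.$$

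*Proof.* (a) Theorem 1 of Hoeffding [1963] gives $P(n\,\mathrm{kl}(\hat x,x)>L)\le2e^{-L}$, where $\mathrm{kl}$ is the binary relative entropy. By Jensen's inequality,
$$\mathrm{kl}(\hat x,x)\ge-2\ln\Big(\sqrt{\hat xx}+\sqrt{(1-\hat x)(1-x)}\Big)=-2\ln\cos\big(\theta(\hat x)-\theta(x)\big)\ge\big(\theta(\hat x)-\theta(x)\big)^2.$$

(b) Taylor's formula for $\sin^2$ gives $|x-x'|\le4\gamma\sqrt{x(1-x)}+4\gamma^2$. Now use $4\gamma\sqrt{AB}\le\eta A+4\gamma^2B/\eta$ and $|x-x'|\le1$. □
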